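\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{{\rm H}}
\newcommand{\sL}{{\rm L}}
\newcommand{\U}{\mathcal U_{ad}}
\newcommand{\Ub}{\overline{\mathcal U_{ad}}}
\newcommand{\wstar}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\dive}{div}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]{\bf Proof of #1: }}{\hfill$\blacksquare$\end{trivlist}}

\begin{document}
\title{An elementary relaxation of the second order ground state functional of a two-phase conductor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study the second order approximation, in the contrast, of the first Dirichlet eigenvalue of a two-phase conductor. Conca, Dambrine, Mahadevan and Quintero computed its relaxation under a volume constraint by means of $H$-measures. We give a short elementary proof of their formula, on any bounded domain. The lower bound comes from completing a square. The upper bound comes from one explicit mixture, layered along the level sets of the unperturbed eigenfunction. The same square also yields their uniform estimate of the remainder.

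\section{Introduction}

A classical question in optimal design is how to arrange two conductors so that the resulting body has the lowest possible ground state. Let $\Omega\subset\R^N$ be a bounded connected open set, and let $\alpha>0$ and $\varepsilon>0$. If the conductivity is $\alpha(1+\varepsilon)$ on a measurable set $B\subset\Omega$ and $\alpha$ elsewhere, the ground state is
\begin{equation}\label{rayleigh}
\lambda_\varepsilon(B)=\min\Big\{\int_\Omega\alpha(1+\varepsilon\chi_B)|\nabla w|^2\ ;\ w\in\sH^1_0(\Omega),\ \int_\Omega w^2=1\Big\}.
\end{equation}
It is to be minimized under the constraint $|B|=m$, where $0<m<|\Omega|$.

Alvino, Trombetti and Lions \cite{ATL} showed that an optimal set exists when $\Omega$ is a ball. Casado-D\'iaz \cite{CD} proved that balls are the only smooth simply connected domains with connected boundary for which this happens. In general one must allow fine mixtures, as in the work of Murat and Tartar \cite{MT} and of Cox and Lipton \cite{CL}.

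For small $\varepsilon$, Conca, Laurain and Mahadevan \cite{CLM} studied the first order approximation of $\lambda_\varepsilon(B)$, and Laurain \cite{La} then found the optimal sets in a ball in dimensions two and three. Conca, Dambrine, Mahadevan and Quintero \cite{CDMQ} went to second order in general domains. Their main result, \cite[Theorem 3.1]{CDMQ}, is a formula for the relaxation of the second order functional. Their proof follows the method of Allaire and Guti\'errez \cite{AG}. It uses $H$-measures, the Kohn--Tartar description of the $H$-measures of characteristic functions, the symbol of a pseudo-differential operator, and a localization from $\R^N$ to $\Omega$.

The purpose of this note is to prove the same formula without any of these tools. We write the functional as the minimum of an energy in which all the oscillations sit inside one squared $\sL^2$ norm. Weak lower semicontinuity of the norm gives the lower bound. An explicit sequence, along which the field inside the norm converges strongly, gives the upper bound.

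The ingredients have precedents. The minimum principle for a second order coefficient goes back to Hylleraas \cite{Hy}. The resulting energy has two compatible wells, a situation treated by Kohn \cite{Ko}. The optimality of layers orthogonal to the gradient is known from \cite{MT}, and curved microstructures are described through phase functions by Pantz and Trabelsi \cite{PT}. The closest argument we know is that of Casado-D\'iaz, Conca and V\'asquez-Varas \cite[Theorem 2.1]{CCV}, who relax a two-phase $p$-Laplacian energy by convexity and lamination. They glue flat laminates on small cubes with a partition of unity, pass to the limit by periodic averaging, and finish with diagonal and density arguments. These steps are not needed here. With the eigenfunction itself as the phase, the mixture and its corrector are each given by one formula on all of $\Omega$, and their convergence follows from one application of the chain rule.

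In Section 2 we introduce the coefficients of the expansion, complete the square, and recover the remainder estimate of \cite{CDMQ}. In Section 3 we state and prove the relaxation formula, using only Section 2.1. No regularity of $\partial\Omega$ and no smallness of $\varepsilon$ is assumed.

\section{Second order expansion of the ground state}

We write $\|\cdot\|$ for the $\sL^2(\Omega)$ norm of functions and of vector fields. Let $\lambda_0$ be the first Dirichlet eigenvalue of $-\alpha\Delta$ in $\Omega$. It is simple, and has an eigenfunction $u_0$ which is smooth and positive in $\Omega$, with $\|u_0\|=1$. Put
\[
V=\Big\{z\in\sH^1_0(\Omega)\ ;\ \int_\Omega zu_0=0\Big\},\qquad
q(z,w)=\int_\Omega\big(\alpha\nabla z\cdot\nabla w-\lambda_0zw\big),
\]
and $q(z)=q(z,z)$. Then $q(u_0,\cdot)=0$. If $\lambda^1>\lambda_0$ is the second eigenvalue, we have, for some $\gamma>0$,
\begin{equation}\label{gap}
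q(z)\ge\alpha\Big(1-\frac{\lambda_0}{\lambda^1}\Big)\|\nabla z\|^2\ge\gamma\|z\|_{\sH^1}^2\qquad\text{for all }z\in V.
\end{equation}

\subsection{Variational form of the coefficients}

For a measurable $\theta:\Omega\to[0,1]$, define
\[
\lambda_1(\theta)=\alpha\int_\Omega\theta|\nabla u_0|^2,\qquad
\lambda_2(\theta)=\alpha\int_\Omega\theta\,\nabla u_0\cdot\nabla v(\theta),
\]
where $v=v(\theta)\in V$ is the weak solution of
\begin{equation}\label{state}
-\alpha\Delta v-\lambda_0v=\lambda_1(\theta)u_0+\dive(\alpha\theta\nabla u_0).
\end{equation}
Tested against $u_0$, this equation reads $0=0$. It is therefore equivalent to
\[
q(v,z)=-\alpha\int_\Omega\theta\,\nabla u_0\cdot\nabla z\qquad\text{for all }z\in V.
\]
By \eqref{gap} and the Lax--Milgram lemma, $v(\theta)$ exists, is unique, and satisfies $\|v(\theta)\|_{\sH^1}\le M$ with $M$ independent of $\theta$. Taking $z=v$ gives $\lambda_2(\theta)=-q(v)$. Hence the identity $q(z)-2q(v,z)=-q(v)+q(z-v)$ becomes
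\begin{equation}\label{square}
q(z)+2\alpha\int_\Omega\theta\,\nabla u_0\cdot\nabla z=\lambda_2(\theta)+q\big(z-v(\theta)\big)\qquad\text{for all }z\in V.
\end{equation}

\subsection{Uniform control of the remainder}

The next estimate is \cite[Proposition 2.2]{CDMQ}. It explains the role of $\lambda_1$ and $\lambda_2$, but is not needed for the relaxation formula.

\begin{proposition}\label{remainder}
For some $C=C(\Omega,\alpha)$, all measurable $B\subset\Omega$ and all $\varepsilon>0$,
\[
\big|\lambda_\varepsilon(B)-\lambda_0-\varepsilon\lambda_1(\chi_B)-\varepsilon^2\lambda_2(\chi_B)\big|\le C\varepsilon^3.
\]
\end{proposition}

\begin{proofof}{Proposition \ref{remainder}}
Let $r$ be the quantity inside the absolute value, $v=v(\chi_B)$, and $\delta=\lambda_\varepsilon(B)-\lambda_0$. By \eqref{rayleigh}, $0\le\delta\le\varepsilon\lambda_0$. For $w=u_0+\varepsilon z$ with $z\in V$, expanding and using \eqref{square} gives
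\[
\int_\Omega\alpha(1+\varepsilon\chi_B)|\nabla w|^2-\lambda_\varepsilon(B)\|w\|^2
=-r+\varepsilon^2\Big(q(z-v)+\varepsilon\alpha\int_B|\nabla z|^2-\delta\|z\|^2\Big).
\]
The left side is nonnegative, so the choice $z=v$ gives $r\le\alpha M^2\varepsilon^3$.

The left side also vanishes for some $z$. Indeed, \eqref{rayleigh} has a nonnegative minimizer, which can be rescaled so that $\int_\Omega wu_0=1$. If $2\varepsilon\lambda_0\le\gamma$, then
\[
\delta\|z\|^2\le2\varepsilon\lambda_0\big(\|z-v\|^2+M^2\big)\le q(z-v)+2\varepsilon\lambda_0M^2,
\]
and so $r\ge-2\lambda_0M^2\varepsilon^3$. If $2\varepsilon\lambda_0>\gamma$, we use $\lambda_1(\chi_B)\le\lambda_0$ and $\lambda_2(\chi_B)\le0$ to get $r\ge-\varepsilon\lambda_0\ge-C\varepsilon^3$.
\end{proofof}

\section{Relaxation of the second order problem}

Up to an error of order $\varepsilon^3$ in the eigenvalue, the design problem thus consists in minimizing
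\[
F(\chi)=\lambda_1(\chi)+\varepsilon\lambda_2(\chi)
\quad\text{over}\quad
\U=\{\chi_B\ ;\ B\subset\Omega,\ |B|=m\}.
\]

\subsection{The relaxed functional}

Weak-$*$ limits in $\sL^\infty(\Omega)$ of elements of $\U$ belong to
\[
\Ub=\Big\{\theta\in\sL^\infty(\Omega)\ ;\ 0\le\theta\le1,\ \int_\Omega\theta=m\Big\}.
\]
On this set the relaxed functional is defined by
\[
\bar F(\theta)=\inf\big\{\liminf_{n\to\infty}F(\chi_n)\ ;\ \chi_n\in\U,\ \chi_n\wstar\theta\big\}.
\]

\begin{theorem}[Conca, Dambrine, Mahadevan and Quintero]\label{main}
Let $\varepsilon>0$ and $\theta\in\Ub$, and let $v(\theta)\in V$ solve \eqref{state}. Then
\begin{equation}\label{formula}
\bar F(\theta)=\alpha\int_\Omega\Big(\theta\big[\nabla u_0+\varepsilon\nabla v(\theta)\big]\cdot\nabla u_0-\varepsilon\theta(1-\theta)|\nabla u_0|^2\Big).
\end{equation}
\end{theorem}

The upper bound rests on the following lemma. It replaces $\theta$ by a characteristic function while changing $\theta\nabla u_0$ by little more than a gradient.

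\begin{lemma}\label{layers}
For every $\theta\in\Ub$ there are $\chi_n\in\U$ and $\varphi_n\in\sH^1_0(\Omega)$ such that $\chi_n\wstar\theta$, $\varphi_n\to0$ uniformly, and
\begin{equation}\label{strong}
\chi_n\nabla u_0+\nabla\varphi_n\longrightarrow\theta\nabla u_0\qquad\text{strongly in }\sL^2(\Omega)^N.
\end{equation}
\end{lemma}

Write $s=\lfloor s\rfloor+\{s\}$ for the integer and fractional parts of $s\in\R$. We use two textbook facts about a smooth function $f$ on $\Omega$ \cite[Lemma 7.7 and Theorem 7.8]{GT}. First, $\nabla f=0$ a.e.\ on each level set of $f$. Second, the locally Lipschitz function $\int_0^f\{s\}\,ds$ has gradient $\{f\}\nabla f$ a.e.

\begin{proofof}{Lemma \ref{layers}}
Take $\theta_n\in C_c^\infty(\Omega)$ with $0\le\theta_n\le1$ and $\theta_n\to\theta$ a.e. Put $k_n=n(1+\|\nabla\theta_n\|)$ and
\begin{equation}\label{explicit}
\chi_n=\lfloor k_nu_0+\theta_n\rfloor-\lfloor k_nu_0\rfloor,\qquad
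\varphi_n=\frac1{k_n}\int_{k_nu_0}^{k_nu_0+\theta_n}\{s\}\,ds.
\end{equation}
(Such differences of integer parts are familiar from Sturmian sequences.) The function $\chi_n$ takes only the values $0$ and $1$. Since $0\le\varphi_n\le\theta_n/n$, the functions $\varphi_n$ have compact support, belong to $\sH^1_0(\Omega)$, and tend to $0$ uniformly. By the chain rule,
\[
\nabla\varphi_n=(\theta_n-\chi_n)\nabla u_0+\frac1{k_n}\{k_nu_0+\theta_n\}\nabla\theta_n .
\]
The last term has norm at most $1/n$, and $\theta_n\nabla u_0\to\theta\nabla u_0$ in $\sL^2$ by dominated convergence. This proves \eqref{strong}.

As $\nabla\varphi_n\to0$ in distributions, \eqref{strong} shows that any weak-$*$ limit $\eta$ of a subsequence of $(\chi_n)$ satisfies $\eta\nabla u_0=\theta\nabla u_0$. But $\nabla u_0\ne0$ a.e. Indeed, the first fact above, applied to each $\partial_iu_0$, gives $\Delta u_0=0$ a.e.\ on the set where $\nabla u_0=0$, whereas $-\alpha\Delta u_0=\lambda_0u_0>0$. Thus $\eta=\theta$, and $\chi_n\wstar\theta$.

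In particular $d_n=|m-\int_\Omega\chi_n|\to0$. Switching the value of $\chi_n$ on a suitable set of measure $d_n$ puts $\chi_n$ in $\U$. By absolute continuity of the integral, this preserves both the weak-$*$ convergence and \eqref{strong}.
\end{proofof}

\begin{proofof}{Theorem \ref{main}}
Call $G(\theta)$ the right side of \eqref{formula}. We have $G=F$ on $\U$, because $\chi(1-\chi)=0$ there.

\medskip\noindent{\sc Step 1: Completing the square.}
By definition,
\[
G(\theta)=(1-\varepsilon)\lambda_1(\theta)+\varepsilon\big(\lambda_2(\theta)+\alpha\|\theta\nabla u_0\|^2\big).
\]
Add $\alpha\|\theta\nabla u_0\|^2$ to both sides of \eqref{square}. Since $q\ge0$ on $V$, we obtain
\begin{equation}\label{min}
G(\theta)=\min_{z\in V}E(\theta,z)=E(\theta,v(\theta)),
\end{equation}
where
\[
E(\theta,z)=(1-\varepsilon)\lambda_1(\theta)-\varepsilon\lambda_0\|z\|^2+\varepsilon\alpha\|\theta\nabla u_0+\nabla z\|^2 .
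\]
The first two terms of $E$ are continuous under weak-$*$ convergence of $\theta$ and strong $\sL^2$ convergence of $z$. Only the last one needs attention.

\medskip\noindent{\sc Step 2: Lower bound.}
Let $\chi_n\in\U$ with $\chi_n\wstar\theta$, and pass to a subsequence along which $F(\chi_n)$ tends to its lower limit. Since $\|v(\chi_n)\|_{\sH^1}\le M$, Rellich's theorem lets us assume that $v(\chi_n)$ converges to some $z\in V$, weakly in $\sH^1_0$ and strongly in $\sL^2$. Then $\chi_n\nabla u_0+\nabla v(\chi_n)\rightharpoonup\theta\nabla u_0+\nabla z$ in $\sL^2$. By \eqref{min} and weak lower semicontinuity of the norm,
\[
\lim F(\chi_n)=\lim E(\chi_n,v(\chi_n))\ge E(\theta,z)\ge G(\theta).
\]

\medskip\noindent{\sc Step 3: Upper bound.}
Take $\chi_n$ and $\varphi_n$ from Lemma \ref{layers}, and put
\[
z_n=v(\theta)+\varphi_n-\Big(\int_\Omega\varphi_nu_0\Big)u_0\in V.
\]
Then $z_n\to v(\theta)$ and, by \eqref{strong}, $\chi_n\nabla u_0+\nabla z_n\to\theta\nabla u_0+\nabla v(\theta)$, both strongly in $\sL^2$. By \eqref{min},
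\[
F(\chi_n)\le E(\chi_n,z_n)\longrightarrow E(\theta,v(\theta))=G(\theta).
\]
Together with Step 2, this gives $\bar F(\theta)=G(\theta)$.
\end{proofof}

\subsection{Consequence for the original problem}

By the definition of $\bar F$, every weak-$*$ limit point of a minimizing sequence for $F$ minimizes $\bar F$, and $\min\bar F=\inf F$. Proposition \ref{remainder} therefore gives
\[
\Big|\inf_{|B|=m}\lambda_\varepsilon(B)-\lambda_0-\varepsilon\min_{\Ub}\bar F\Big|\le C\varepsilon^3 .
\]
The proof also provides nearly optimal sets. If $\theta$ minimizes \eqref{formula}, the sets $B_n$ given by \eqref{explicit}, after the correction of their volume, satisfy
\[
\limsup_{n\to\infty}\lambda_\varepsilon(B_n)\le\inf_{|B|=m}\lambda_\varepsilon(B)+2C\varepsilon^3 .
\]

\begin{thebibliography}{99}

\bibitem{AG} G. Allaire and S. Guti\'errez. Optimal design in small amplitude homogenization. \emph{ESAIM Math. Model. Numer. Anal.}, 41:543--574, 2007.

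\bibitem{ATL} A. Alvino, G. Trombetti and P.-L. Lions. On optimization problems with prescribed rearrangements. \emph{Nonlinear Anal.}, 13:185--220, 1989.

\bibitem{CD} J. Casado-D\'iaz. A characterization result for the existence of a two-phase material minimizing the first eigenvalue. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34:1215--1226, 2017.

\bibitem{CCV} J. Casado-D\'iaz, C. Conca and D. V\'asquez-Varas. The maximization of the $p$-Laplacian energy for a two-phase material. arXiv:2101.03435, 2021.

\bibitem{CDMQ} C. Conca, M. Dambrine, R. Mahadevan and D. Quintero. Minimization of the ground state of the mixture of two conducting materials in a small contrast regime. arXiv:1408.4981, 2014.

\bibitem{CLM} C. Conca, A. Laurain and R. Mahadevan. Minimization of the ground state for two phase conductors in low contrast regime. \emph{SIAM J. Appl. Math.}, 72:1238--1259, 2012.

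\bibitem{CL} S. Cox and R. Lipton. Extremal eigenvalue problems for two-phase conductors. \emph{Arch. Rational Mech. Anal.}, 136:101--117, 1996.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{Hy} E. A. Hylleraas. \"Uber den Grundterm der Zweielektronenprobleme von H$^-$, He, Li$^+$, Be$^{++}$ usw. \emph{Z. Phys.}, 65:209--225, 1930.

\bibitem{Ko} R. V. Kohn. The relaxation of a double-well energy. \emph{Contin. Mech. Thermodyn.}, 3:193--236, 1991.

\bibitem{La} A. Laurain. Global minimizer of the ground state for two phase conductors in low contrast regime. \emph{ESAIM Control Optim. Calc. Var.}, 20:362--388, 2014.

\bibitem{MT} F. Murat and L. Tartar. Calcul des variations et homog\'en\'eisation. In \emph{Les m\'ethodes de l'homog\'en\'eisation: th\'eorie et applications en physique}, pages 319--369. Eyrolles, 1985.

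\bibitem{PT} O. Pantz and K. Trabelsi. A post-treatment of the homogenization method for shape optimization. \emph{SIAM J. Control Optim.}, 47:1380--1398, 2008.

\end{thebibliography}

\end{document}
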